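\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Comp}{\mathrm{Comp}}
\DeclareMathOperator*{\aplim}{ap\,lim}
\DeclareMathOperator*{\apliminf}{ap\,lim\,inf}
\DeclareMathOperator*{\aplimsup}{ap\,lim\,sup}

\begin{document}
\title{Calculating Normalized Maximum Likelihood from the Distribution of an Arbitrary Maximum Likelihood Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The model complexity in the normalized maximum likelihood (NML) code length is often calculated by evaluating the density of the maximum likelihood estimator (MLE) at the true parameter and integrating over the parameter. For continuous models, existing proofs of this method require a Lipschitz estimator with a full-rank Jacobian, and they apply only to the version of the density that the coarea formula produces. The version matters, because each density is read at a single point. Suzuki, Fukuzawa, and Yamanishi left open whether a density found in another way may be used. We settle this question and remove the regularity assumptions on the estimator. If the likelihood is lower semicontinuous in either the parameter or the data, then the method is correct for every measurable MLE, possibly penalized, and every continuous density of that MLE. When no continuous density exists, an approximate limit takes its place, and this limit exists automatically. The result covers boundary estimates and infinite-dimensional spaces. For a likelihood that is merely measurable, we determine the exact error of the method with a continuous density, which gives a necessary and sufficient condition for its correctness. Two examples with a linear, exactly normal estimator show that the method can be wrong by a factor of two if either semicontinuity or global maximality is dropped.
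\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} minimum description length principle compares probabilistic models by how well they compress the observed data \cite{Grunwald}. For a model with probability density functions (PDFs) $\{p_\theta\}_{\theta\in\Theta}$, the code with the smallest worst-case regret is the \emph{normalized maximum likelihood (NML)} code \cite{Shtarkov}. If $T$ is the maximum likelihood estimator (MLE), its length at $x$ is
\[
-\log p_{T(x)}(x)+\log\Comp,\qquad \Comp:=\int_\X p_{T(y)}(y)\dd y .
\]
The constant $\Comp$ is the \emph{model complexity (MC)}. It is the hard part of the calculation, since the dimension of the data space $\X$ grows with the sample size.

Rissanen \cite{Rissanen96} gave an asymptotic formula for the MC, and Suzuki and Yamanishi \cite{Fourier} gave an exact one based on the Fourier transform. A simpler exact method goes back to Barron, Rissanen, and Yu \cite{BRY} and Rissanen \cite{Rissanen07}. Let $q_\theta$ be the PDF of $T(X)$ when $X$ has PDF $p_\theta$. The method is to use
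\begin{equation}\label{eq:classical}
\Comp=\int_\Theta q_\theta(\theta)\dd\theta .
\end{equation}
The integrand is known as the \emph{g-function}. The attraction of \eqref{eq:classical} is that $q_\theta$ can often be taken from classical distribution theory, as is done with normal and Wishart densities in \cite{Hirai}.

Suzuki, Fukuzawa, and Yamanishi \cite[Theorems 9 and 10]{SFY} gave the first proof of \eqref{eq:classical} for continuous models. They assume that $T$ is a Lipschitz map between Euclidean sets whose Jacobian has full rank almost everywhere, and they define $q_\theta$ as an integral over a level set of $T$. Lau and Choi \cite{LauChoi} formulated this result with conservative Jacobians and developed a sampler for the level sets. Their estimators are also Lipschitz and of full rank, and their PDF is also the level-set integral. NML on Riemannian data spaces is studied in \cite{Riemann}.

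Two gaps remain. First, an MLE can jump between competing local maxima, stay on the boundary with positive probability, or depend on a whole sample path. Second, even for a linear estimator, these theorems do not justify inserting a known PDF into \eqref{eq:classical}. A PDF is determined only up to a null set, and this set may depend on $\theta$ and contain the one point that \eqref{eq:classical} reads. The last remark of \cite[Section V]{SFY} poses this as an open problem and singles out the case of a continuous PDF. Our question is therefore: \textbf{when can the MC be calculated from the distribution of the MLE, however that distribution was found?}

We show that \textbf{lower semicontinuity of the likelihood in one variable is enough}, with no regularity of the MLE. The key idea is to replace the point value $q_\theta(\theta)$ by an approximate limit and to bound that limit from both sides. Maximality of the estimator gives the upper bound, and semicontinuity gives the lower bound. The contributions are as follows.
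\begin{itemize}
\item We prove a version-independent MC formula for every measurable penalized MLE of such a model and every reference measure dominating its distributions. It implies \eqref{eq:classical} for continuous PDFs (Theorem~\ref{thm:main}).
\item We show that \eqref{eq:classical} can fail for the continuous PDF under the assumptions of \cite{SFY} (Examples~\ref{ex:under} and~\ref{ex:over}). For an arbitrary measurable likelihood, we give a necessary and sufficient condition for it to hold for an MLE (Theorem~\ref{thm:iff}).
\item We give corrected formulae for estimators that do not maximize the likelihood (Theorem~\ref{thm:general}) and for completely arbitrary versions of the PDFs (Theorem~\ref{thm:versions}).
\end{itemize}

Section~\ref{sec:def} fixes the setting. Section~\ref{sec:limit} examines what the existing derivation can and cannot give. Section~\ref{sec:idea} introduces approximate limits, and Section~\ref{sec:main} states and proves the main results. One lemma is proved in the Appendix.

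\section{Notation and Definitions}\label{sec:def}
\subsection{Notation}
We write $1_E$ for the indicator of $E$, $T_\sharp\mu$ for the pushforward of a measure $\mu$, and $\mu(h)$ for $\int h\dd\mu$. The Lebesgue and Hausdorff measures are $\mathcal L^K$ and $\mathcal H^K$, and $\phi$ is the standard normal PDF. Integrals of nonnegative functions may be infinite, and $0\cdot\infty=0$.

\subsection{Probabilistic model}
The data space $\X$ and the parameter space $\Theta$ are Borel subsets of complete separable metric spaces, and $\lambda$ is a $\sigma$-finite Borel measure on $\X$. A \emph{model} is a family of probability measures $\mu_\theta=p_\theta\lambda$, where $(\theta,x)\mapsto p_\theta(x)\in[0,\infty)$ is Borel. An \emph{estimator} is any Borel map $T:\X\to\Theta$. We put
\[
\hat p(x):=p_{T(x)}(x),\qquad Q_\theta:=T_\sharp\mu_\theta .
\]

\begin{definition}[penalized MLE]
The estimator $T$ is a \emph{penalized MLE} if there is a Borel function $w:\Theta\to(0,\infty)$ such that, for $\lambda$-almost every (a.e.) $x$,
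\begin{equation}\label{eq:max}
w(\theta)p_\theta(x)\le w(T(x))\hat p(x)\quad\text{for all }\theta\in\Theta .
\end{equation}
It is an \emph{MLE} if this holds with $w=1$. The maximizer need not be unique.
\end{definition}

\begin{definition}[conditions (L) and (C)]
A Borel function $(\theta,x)\mapsto f_\theta(x)\in[0,\infty)$ satisfies \emph{condition (L)} if, for $\lambda$-a.e.\ $x$, at least one of the following holds:
\begin{enumerate}
\item $\theta\mapsto f_\theta(x)$ is lower semicontinuous at $\theta=T(x)$;
\item $y\mapsto f_{T(x)}(y)$ is lower semicontinuous at $y=x$.
\end{enumerate}
\emph{Condition (C)} is the same with ``continuous'' in place of ``lower semicontinuous.''
\end{definition}

\begin{remark}
The likelihood $p$ satisfies both conditions, for every estimator, if it is continuous in the parameter. The same is true if each $p_\theta$ is continuous, which is the condition used in \cite{SFY} to single out a canonical PDF. This includes all discrete models, since a countable $\X$ can be given the discrete metric.
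\end{remark}

\subsection{Model complexity and luckiness}
A \emph{luckiness function} is a Borel function $v:\Theta\to[0,\infty)$. As in \cite{SFY}, the \emph{luckiness MC} is
\[
\Comp_v:=\int_\X\hat p(x)\,v(T(x))\dd\lambda(x).
\]
For an MLE and $v=1$ this is the MC. For a penalized MLE and $v=w$ it equals $\int\max_\theta w(\theta)p_\theta\dd\lambda$, the normalizer used for penalty selection in \cite{Miyaguchi}. If $0<\Comp_v<\infty$, the \emph{luckiness NML distribution} is $\bar\mu_v:=\hat p\,v(T)\lambda/\Comp_v$.

\subsection{Reference measure on the parameter space}
Let $\nu$ be a $\sigma$-finite Borel measure on $\Theta$, and let $q_\theta$ denote any $\nu$-density of the absolutely continuous part of $Q_\theta$. We call $\nu$ \emph{dominating} if $Q_\theta\ll\nu$ for all $\theta$, and then call $q_\theta$ a PDF of the estimator. A dominating measure always exists: push forward by $T$ a probability measure equivalent to $\lambda$. In this setting, the formula under study is
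\begin{equation}\label{eq:target}
\Comp_v=\int_\Theta q_\theta(\theta)v(\theta)\dd\nu(\theta).
\end{equation}

\section{Limitation of the Level-Set Derivation}\label{sec:limit}
\subsection{The derivation for a general estimator}
The proof in \cite{SFY} decomposes $\lambda$ along the level sets of $T$. Standard disintegration (see \cite{ChangPollard}) does this for every estimator, as follows.

Choose a Borel function $\kappa:\X\to(0,\infty)$ with $\lambda(\kappa)=1$. By the Lebesgue decomposition, $T_\sharp(\kappa\lambda)$ is the sum of $\rho\nu$, for a finite Borel function $\rho\ge0$, and a measure carried by a $\nu$-null Borel set $\Sigma\subset\Theta$. Let $\pi_t$ be a regular conditional distribution of $\kappa\lambda$ given $T=t$. It is carried by $T^{-1}(\{t\})$ for $T_\sharp(\kappa\lambda)$-a.e.\ $t$. Put $\lambda_t:=\rho(t)\kappa^{-1}\pi_t$ when this is so, and $\lambda_t:=0$ otherwise. Then every $\lambda_t$ is carried by $T^{-1}(\{t\})$, and
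\begin{equation}\label{eq:disint}
\int_{\{T\notin\Sigma\}}h\dd\lambda=\int_\Theta\lambda_t(h)\dd\nu(t)\quad\text{for all Borel }h\ge0 .
\end{equation}
In particular, a property that holds $\lambda$-a.e.\ holds $\lambda_t$-a.e.\ for $\nu$-a.e.\ $t$. Define the \emph{level-set density} and its diagonal by
\[
c_\theta(t):=\lambda_t(p_\theta),\qquad s(t):=c_t(t)=\lambda_t(\hat p).
\]
The function $c$ is jointly Borel, because $\pi$ is a probability kernel.

\begin{proposition}\label{prop:fiber}
For every estimator, $c_\theta$ is a version of $q_\theta$, and $\nu$ is dominating if and only if $Q_\theta(\Sigma)=0$ for all $\theta$. Moreover,
\begin{equation}\label{eq:fiber}
\Comp_v=\int_\Theta sv\dd\nu+\Comp_{v1_\Sigma}.
\end{equation}
\end{proposition}
\begin{proof}
Taking $h=1_E(T)p_\theta$ in \eqref{eq:disint} gives $Q_\theta(E\setminus\Sigma)=\int_Ec_\theta\dd\nu$, which proves the first two claims. Taking $h=\hat p\,v(T)$ gives \eqref{eq:fiber}.
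\end{proof}

In the setting of \cite{SFY}, $\lambda=\mathcal L^D$, $\nu=\mathcal L^K$, and $T$ is Lipschitz with Jacobian determinant $JT>0$ a.e. The coarea formula then says that \eqref{eq:disint} holds with $\Sigma=\emptyset$ and with $\lambda_t$ the restriction of $(JT)^{-1}\mathcal H^{D-K}$ to $T^{-1}(\{t\})$. With these measures, Proposition~\ref{prop:fiber} is the theorem of \cite{SFY}.

\subsection{Failure for other versions of the PDF}
Proposition~\ref{prop:fiber} does not tell us how to recover $s$ from the distributions $Q_\theta$. If $\nu$ has no atoms, every value $q_\theta(\theta)$ can be changed at will, so \eqref{eq:target} cannot hold for all versions. One might hope that a continuous version is always correct. The next two examples show otherwise. In both, $\Theta=\R$, the reference measures are Lebesgue measures, and $T(x_1,x_2)=x_1$, so the assumptions of \cite{SFY} hold. In both, the estimator has the PDF $q_\theta(t)=\phi(t-\theta)$, for which the right-hand side of \eqref{eq:target} is $\phi(0)\int v\dd\theta$.

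\begin{example}[condition (L) cannot be dropped]\label{ex:under}
On $\X=\R\times[-1,1]$, let
\[
p_\theta(x)=\phi(x_1-\theta)\,1\{(x_1-\theta)x_2\ge0\}.
\]
For $x_1\ne\theta$, the integral over $x_2$ is $\phi(x_1-\theta)$. The estimator $T$ is the unique MLE and $\hat p=\phi(0)$. Hence $\Comp_v=2\phi(0)\int v\dd\theta$, and \eqref{eq:target} returns half of the true value. Since $\hat p=\sup_{\theta\in\mathbb Q}p_\theta$, no other choice of versions of the $p_\theta$ lowers the maximum likelihood on a set of positive measure.
\end{example}

\begin{example}[global maximality cannot be dropped]\label{ex:over}
On $\X=\R^2$, let
\[
p_\theta(x)=\tfrac12\phi(u)\left[\phi(x_2)+u^4\phi(u^4x_2)\right],\qquad u=x_1-\theta .
\]
This function is positive and real analytic in $(\theta,x)$. For $u\ne0$, its integral over $x_2$ is $\phi(u)$. For fixed $x$, we have $\log p_\theta(x)=\log\hat p(x)-u^2/2+O(u^4)$, so $T(x)$ is a nondegenerate local maximizer of the likelihood. However, $\hat p(x)=\frac12\phi(0)\phi(x_2)$. Hence $\Comp_v=\frac12\phi(0)\int v\dd\theta$, and \eqref{eq:target} returns twice the true value.
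\end{example}

\begin{remark}
The route suggested in \cite{SFY} is to prove that the coarea PDF is continuous. This can fail even for the MLE of an analytic model. In Example~\ref{ex:over}, replace $u$ by $x_1$ inside the square brackets. Then $T$ is the unique MLE, but the coarea PDF is $\phi(t-\theta)$ for $t\ne0$ and $\phi(\theta)/2$ for $t=0$. We will use a weaker kind of continuity.
\end{remark}

\section{Key Idea: Approximate Limits on the Diagonal}\label{sec:idea}
We need a value of $q_\theta$ at $\theta$ that ignores null sets. The same difficulty arises for the trace of an integral operator, where Brislawn \cite{Brislawn} defines the diagonal of the kernel by local averages. A general theory of restricting functions of two variables to null sets is given in \cite{VZP}. We borrow the idea of averaging, in the form of the classical approximate limit \cite{Evans}.

\subsection{Averaging schemes}
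\begin{definition}[averaging scheme]
An \emph{averaging scheme} for $\nu$ is a sequence of operators $A_nf(\theta):=\int k_n(\theta,t)f(t)\dd\nu(t)$, with Borel kernels $k_n\ge0$, such that:
\begin{itemize}
\item[(A1)] $k_n(\theta,t)=k_n(t,\theta)$ and $A_n1\le1$;
\item[(A2)] $k_n(\theta,t)=0$ when the distance between $\theta$ and $t$ exceeds $r_n$, where $r_n\to0$;
\item[(A3)] $A_nf\to f$ $\nu$-a.e.\ for every bounded Borel $f$.
\end{itemize}
\end{definition}

If $\Theta\subset\R^K$ and $\nu$ is the Lebesgue measure, we can take $k_n(\theta,t)$ to be $1\{\|\theta-t\|\le r_n\}$ divided by the volume of a ball of radius $r_n$. Then (A3) is the Lebesgue differentiation theorem. We call this the \emph{ball scheme}.

A scheme exists for every $\nu$. By separability and $\sigma$-finiteness, there are successively finer countable Borel partitions of $\Theta$ such that the cells of the $n$th have finite measure and diameter at most $1/n$. Put $k_n(\theta,t)=1/\nu(C)$ if $\theta$ and $t$ lie in a common cell $C$ of the $n$th partition with $\nu(C)>0$, and $k_n(\theta,t)=0$ otherwise. The cells generate the Borel $\sigma$-algebra, so (A3) follows from martingale convergence on each cell of the first partition.

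\subsection{Approximate limits and the g-function}
Fix a scheme. Call a Borel set $E$ \emph{full at $\theta$} if $A_n1_E(\theta)\to1$. By (A3), $\Theta$ is full at $\nu$-a.e.\ $\theta$, and we consider only such $\theta$. Since $A_n1\le1$, the intersection of two full sets is full. The full sets therefore generate a filter. We write $\aplim_{t\to\theta}$, $\apliminf_{t\to\theta}$, and $\aplimsup_{t\to\theta}$ for limits in $[0,\infty]$ along this filter. They are unaffected by changing the function on a $\nu$-null set. A function $f$ is \emph{approximately continuous} at $\theta$ if $\aplim_{t\to\theta}f(t)=f(\theta)$.

\begin{lemma}\label{lem:ap}
Let $f:\Theta\to[0,\infty]$.
\begin{enumerate}
\item If $f$ is continuous at $\theta$, it is approximately continuous at $\theta$.
\item If $f$ is Borel, it is approximately continuous at $\nu$-a.e.\ $\theta$.
\item If $f$ is bounded and Borel, with approximate limit $a$ at $\theta$, then $A_nf(\theta)\to a$.
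\end{enumerate}
\end{lemma}
\begin{proof}
By (A2), every open neighborhood of $\theta$ is full, which gives 1). For 2), apply (A3) to the indicators of $f^{-1}(U)$, where $U$ runs through a countable base of $[0,\infty]$. For 3), split the integral over the full set $\{|f-a|<\varepsilon\}$ and its complement.
\end{proof}

\begin{definition}[g-function]
Wherever the limit exists, we define
\[
g(\theta):=\aplim_{t\to\theta}q_\theta(t).
\]
\end{definition}

For a given $\nu$ and scheme, $g(\theta)$ depends only on the distribution $Q_\theta$. It equals $q_\theta(\theta)$ if the version $q_\theta$ is continuous at $\theta$. At an atom $\theta$ of $\nu$, it equals $Q_\theta(\{\theta\})/\nu(\{\theta\})$, by part 2) of Lemma~\ref{lem:ap}.

\subsection{A lower bound on the diagonal}
Lemma~\ref{lem:ap} does not show that $g$ exists a.e., because each of the uncountably many functions $q_\theta$ has its own exceptional set. Condition (L) lets us approximate all these functions from below by one countable family. This gives the following lemma, proved in the Appendix.

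\begin{lemma}\label{lem:lower}
Let $T$ be any estimator, let $f$ satisfy (L), and let $Y\subset\X$ be Borel.
\begin{enumerate}
\item For $\nu$-a.e.\ $\theta$,
\[
\apliminf_{t\to\theta}\lambda_t(1_Yf_\theta)\ge\lambda_\theta(1_Yf_\theta).
\]
\item If each $f_\theta$ vanishes $\lambda$-a.e.\ on $Y$, then so does $x\mapsto f_{T(x)}(x)$.
\end{enumerate}
\end{lemma}

\section{Main Results}\label{sec:main}
\subsection{The MC calculation formula}
\begin{theorem}[MC formula for an arbitrary MLE]\label{thm:main}
Let $T$ be a penalized MLE, and suppose that $p$ satisfies (L). For every $\sigma$-finite $\nu$ and every averaging scheme, the following hold.
\begin{enumerate}
\item The limit $g(\theta)$ exists and equals $s(\theta)$ for $\nu$-a.e.\ $\theta$.
\item The formula
\begin{equation}\label{eq:main}
\Comp_v=\int_\Theta g(\theta)v(\theta)\dd\nu(\theta)
\end{equation}
holds for every luckiness function $v$ if and only if $\nu$ is dominating.
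\item Suppose that $\nu$ is dominating, and let $q_\theta$ be any PDFs of the estimator such that $q_\theta$ is continuous at the point $\theta$ for $\nu$-a.e.\ $\theta$. Then \eqref{eq:target} holds for every $v$.
\end{enumerate}
\end{theorem}

\begin{remark}
The estimator need not be continuous, $\nu$ may have components of different dimensions, and $\Comp_v$ may be infinite. Part 3) answers the question of \cite{SFY}. Part 1) explains why: the level-set density $c_\theta$ is approximately continuous at $\theta$ for a.e.\ $\theta$. Examples~\ref{ex:under} and~\ref{ex:over} show that neither hypothesis can be deleted. For countable $\X$ and the counting measure on $T(\X)$, \eqref{eq:main} is the discrete formula $\Comp=\sum_\theta Q_\theta(\{\theta\})$ of \cite{BRY,Rissanen07}.
\end{remark}

\begin{example}[known distributions]
For $N$ observations from a $d$-variate normal distribution with unknown mean and covariance, where $N>d$, the MLE has a continuous normal--Wishart PDF. Part 3) justifies inserting it into \eqref{eq:target}, as in \cite{Hirai}, without evaluating any level-set integral.

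For a boundary case, let $p_\theta(x)=\phi(x-\theta)$ with $\Theta=[a,b]$, $a<b$. The Jacobian of the MLE vanishes outside $[a,b]$. The measure $\nu=\mathcal L^1+\delta_a+\delta_b$ is dominating, $g(a)=g(b)=1/2$, and $g=\phi(0)$ a.e.\ in $(a,b)$. Thus \eqref{eq:main} gives the familiar value $\Comp=1+(b-a)/\sqrt{2\pi}$.
\end{example}

\begin{example}[a sample path as data]
Let $B$ be a two-sided fractional Brownian motion with $\E B_t^2=|t|^\beta$, where $0<\beta\le2$, and put $Z_t=\sqrt2B_t-|t|^\beta$. Almost surely $Z$ is continuous, $Z_t/|t|^\beta\to-1$ as $|t|\to\infty$, and $Z$ has a unique maximizer $T$ \cite[Lemma 2.6]{KimPollard}. Let $\X\subset C(\R)$ consist of such paths, let $\lambda$ be the law of $Z$, and put $p_\theta(z)=e^{z_\theta}$ for $\theta\in\R$. The MLE is $T$, and (L) holds. For $\beta=1$ this is a change-point model in white noise.

Put $R=\max_te^{Z_t}/\int e^{Z_t}\dd t$. Dieker and Yakir \cite[Theorem 1 and Lemma 1]{DiekerYakir} show that $\E R$ is Pickands' constant $H_\beta<\infty$, and that $\E[e^{Z_\theta}\Psi(Z)]=\E\Psi(Z_{\cdot-\theta})$ for measurable $\Psi\ge0$ unchanged by adding a constant to the path. Since $\hat p=R\int p_\theta\dd\theta$, Tonelli's theorem gives
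\[
\Comp_v=\int\E[R\,v(T+\theta)]\dd\theta=H_\beta\int v\dd\theta .
\]
Hence $\Pr(T\in E)\le\Comp_{1_E}=H_\beta\mathcal L^1(E)$. So $T$ has a PDF $q\le H_\beta$, and $q_\theta=q(\cdot-\theta)$. Theorem~\ref{thm:main} with the ball scheme now gives $g=H_\beta$ a.e., that is, $\aplim_{t\to0}q(t)=H_\beta$. The radii are arbitrary, so Lemma~\ref{lem:ap} yields
\[
\lim_{r\to0}\frac{\Pr(|T|\le r)}{2r}=\operatorname{ess\,sup}q=H_\beta .
\]
Thus Pickands' constant is the peak of the density of the maximizer. This is a continuous-time counterpart of \cite[Proposition 4]{DiekerYakir}.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Integrate \eqref{eq:max} against $\lambda_t$, which is carried by $\{T=t\}$. For $\nu$-a.e.\ $t$, we obtain
\begin{equation}\label{eq:envelope}
w(\theta)c_\theta(t)\le w(t)s(t)\quad\text{for all }\theta\in\Theta .
\end{equation}
The right-hand side is a single Borel function of $t$, so it is approximately continuous at $\nu$-a.e.\ $\theta$. At such $\theta$, dividing by $w(\theta)$ gives
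\[
\aplimsup_{t\to\theta}c_\theta(t)\le s(\theta).
\]
Lemma~\ref{lem:lower} with $f=p$ and $Y=\X$ gives $\apliminf_{t\to\theta}c_\theta(t)\ge s(\theta)$ for $\nu$-a.e.\ $\theta$. Since $c_\theta$ is a version of $q_\theta$, part 1) follows.

Suppose that $\nu$ is dominating. Then each $p_\theta$ vanishes a.e.\ on $T^{-1}(\Sigma)$. By part 2) of Lemma~\ref{lem:lower}, so does $\hat p$. The last term of \eqref{eq:fiber} is therefore zero, which proves \eqref{eq:main}. If $\nu$ is not dominating, choose $\theta$ with $Q_\theta(\Sigma)>0$ and put $v=w1_\Sigma$. Then $\Comp_v\ge w(\theta)Q_\theta(\Sigma)>0$ by \eqref{eq:max}, while the right-hand side of \eqref{eq:main} is zero. This proves part 2).

In part 3), Lemma~\ref{lem:ap} gives $q_\theta(\theta)=g(\theta)=s(\theta)$ for $\nu$-a.e.\ $\theta$. Hence the diagonal is $\nu$-measurable, and \eqref{eq:target} follows from \eqref{eq:main}.
\end{proof}

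\subsection{A necessary and sufficient condition}
We now drop condition (L). For a penalized MLE and $\hat p(x)>0$, define
\[
\alpha_n(x):=\int_\Theta k_n(T(x),\theta)\,\frac{w(\theta)p_\theta(x)}{w(T(x))\hat p(x)}\dd\nu(\theta).
\]
This is the average of the penalized likelihood near its maximizer, divided by its maximum. By \eqref{eq:max} and (A1), $0\le\alpha_n\le1$ a.e.

\begin{theorem}[exact error of the formula]\label{thm:iff}
Let $T$ be a penalized MLE of an arbitrary model, let $\nu$ be dominating, and let $0<\Comp_v<\infty$. Suppose that $g$ exists $\nu$-a.e., as it does when the estimator has continuous PDFs. Then
\begin{equation}\label{eq:error}
\int_\Theta gv\dd\nu=\Comp_v\cdot\lim_{n\to\infty}\int_\X\alpha_n\dd\bar\mu_v ,
\end{equation}
and the limit exists. Consequently, \eqref{eq:main} holds if and only if $\alpha_n\to1$ in probability under $\bar\mu_v$.
\end{theorem}

\begin{example}[the uniform location model]
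Take $N\ge2$ observations from the uniform distribution on $[\theta-\frac12,\theta+\frac12]$. Let $T(x)=\max_ix_i-\frac12$ if $x_1<x_2$, and $T(x)=\min_ix_i+\frac12$ otherwise. This is an MLE. The event $\{x_1<x_2\}$ is independent of the order statistics, so $T$ has the continuous PDF
\[
q_\theta(t)=\tfrac N2\max\{1-|t-\theta|,0\}^{N-1}.
\]
The likelihood is the indicator of an interval with endpoint $T(x)$. Hence $\alpha_n\to1/2$ $\bar\mu_v$-a.e.\ for the ball scheme. For $v=1_{[a,b]}$, the right-hand side of \eqref{eq:target} is $N(b-a)/2$, and \eqref{eq:error} corrects it to $\Comp_v=N(b-a)$. The factor in Example~\ref{ex:under} has the same explanation.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Replacing $p_\theta$ by $w(\theta)p_\theta$ and $v$ by $v/w$ leaves $\Comp_v$, $\bar\mu_v$, $\alpha_n$, and $gv$ unchanged. The argument below does not use $\lambda(p_\theta)=1$, so we may assume $w=1$. At a.e.\ $x$ with $\hat p(x)=0$, all $p_\theta(x)$ vanish. Tonelli's theorem, the identity $Q_\theta=c_\theta\nu$, and the symmetry of $k_n$ therefore give
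\begin{align*}
I_n:=\Comp_v\int\alpha_n\dd\bar\mu_v
&=\int_\Theta\int_\X k_n(T(x),\theta)\,v(T(x))\,p_\theta(x)\dd\lambda(x)\dd\nu(\theta)\\
&=\int_\Theta A_n(vc_\theta)(\theta)\dd\nu(\theta).
\end{align*}
We must show that $I_n\to\int gv\dd\nu$.

Put $F=vs$. By \eqref{eq:fiber}, $F$ is integrable, and by \eqref{eq:envelope}, which did not use (L), $vc_\theta\le F$ a.e. For a.e.\ $\theta$, both $v$ and $F$ are approximately continuous at $\theta$ and $g(\theta)$ exists. At such $\theta$,
\[
\aplim_{t\to\theta}v(t)c_\theta(t)=v(\theta)g(\theta).
\]
This is the product rule if $v(\theta)>0$. If $v(\theta)=0$, it follows from $vc_\theta\le F$ and $F(\theta)=0$.

For $M>0$, put $F_M=\min\{F,M\}$ and $G_{n,M}(\theta)=A_n(\min\{vc_\theta,M\})(\theta)$. Lemma~\ref{lem:ap} and (A3) give, $\nu$-a.e.,
\[
G_{n,M}\to\min\{gv,M\},\qquad 0\le G_{n,M}\le A_nF_M\to F_M .
\]
In particular, $gv$ is $\nu$-measurable. By (A1), $\int A_nh\dd\nu\le\int h\dd\nu$ for all Borel $h\ge0$. Applying Fatou's lemma to $G_{n,M}$ and to $A_nF_M-G_{n,M}$, we obtain
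\[
\lim_{n\to\infty}\int G_{n,M}\dd\nu=\int\min\{gv,M\}\dd\nu .
\]
Finally, $0\le vc_\theta-\min\{vc_\theta,M\}\le F-F_M$ a.e., so
\[
0\le I_n-\int G_{n,M}\dd\nu\le\int(F-F_M)\dd\nu .
\]
The bound is independent of $n$ and tends to zero as $M\to\infty$. This proves \eqref{eq:error}. Since $0\le\alpha_n\le1$, its mean tends to $1$ exactly when $\alpha_n\to1$ in probability.
\end{proof}

\subsection{General estimators}
The theorem of \cite{SFY} also applies to estimators that maximize nothing. For these, Example~\ref{ex:over} shows what can go wrong: as $t\to\theta$, half of the mass escapes to infinity along the level set $T^{-1}(\{t\})$. Truncating before taking the diagonal removes this effect.

Choose Borel sets $Y_m\uparrow\X$ with $\lambda(Y_m)<\infty$, and put $p^{(m)}_\theta=1_{Y_m}\min\{p_\theta,m\}$. Let $g_m(\theta)$ be the approximate limit at $\theta$ of any $\nu$-density of $T_\sharp(p_\theta^{(m)}\lambda)$.

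\begin{theorem}[MC formula for an arbitrary estimator]\label{thm:general}
Let $T$ be any estimator, let $\nu$ be dominating, and suppose that $p$ satisfies (C). Then every $g_m$ exists $\nu$-a.e., and for every $v$,
\begin{equation}\label{eq:trunc}
\Comp_v=\lim_{m\to\infty}\int_\Theta g_mv\dd\nu .
\end{equation}
Suppose further that $\nu$-a.e.\ $\theta$ has a neighborhood $U$ such that $T^{-1}(U)$ lies in some $Y_m$ and $p_\theta$ is bounded on $T^{-1}(U)$. Then $g$ exists $\nu$-a.e.\ and \eqref{eq:main} holds.
\end{theorem}

\begin{proof}
Fix $m$. Both $f=\min\{p,m\}$ and $m-f$ satisfy (L). Put
\[
a_\theta(t)=\lambda_t(1_{Y_m}f_\theta),\qquad b_\theta(t)=\lambda_t\bigl(1_{Y_m}(m-f_\theta)\bigr).
\]
Their sum $m\lambda_t(Y_m)$ does not depend on $\theta$ and is integrable by \eqref{eq:disint}. It is therefore finite and approximately continuous at a.e.\ $\theta$. By Lemma~\ref{lem:lower}, for a.e.\ $\theta$,
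\[
\apliminf_{t\to\theta}a_\theta(t)\ge a_\theta(\theta),\qquad \apliminf_{t\to\theta}b_\theta(t)\ge b_\theta(\theta).
\]
Subtracting the second inequality from the limit of the sum gives $\aplimsup_{t\to\theta}a_\theta(t)\le a_\theta(\theta)$. Since $a_\theta$ is a density of $T_\sharp(p^{(m)}_\theta\lambda)$, we conclude that $g_m(\theta)=\lambda_\theta(p^{(m)}_\theta)$ a.e. Hence $g_m\uparrow s$ a.e. As before, part 2) of Lemma~\ref{lem:lower} removes the last term of \eqref{eq:fiber}, and monotone convergence gives \eqref{eq:trunc}.

Under the further assumption, $p^{(m)}_\theta=p_\theta$ on $T^{-1}(U)$ for all large $m$. Thus $g(\theta)$ exists and equals $g_m(\theta)$ for all large $m$, so $g=s$ a.e.
\end{proof}

\subsection{Arbitrary versions of the PDF}
Although \eqref{eq:target} cannot hold for all versions, a small change makes it do so: we round the true parameter to a countable set.

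\begin{theorem}[MC formula for arbitrary PDFs]\label{thm:versions}
Let $T$ be an MLE and let $\nu$ be dominating. Let $\Theta_0\subset\Theta$ be countable, and let $\tau_n:\Theta\to\Theta_0$ be Borel maps such that $p_{\tau_n(T(x))}(x)\to\hat p(x)$ for $\lambda$-a.e.\ $x$. Then, for any PDFs $q_\theta$ of the estimator and every $v$,
\[
\Comp_v=\int_\Theta\Bigl(\lim_{n\to\infty}q_{\tau_n(t)}(t)\Bigr)v(t)\dd\nu(t)=\int_\Theta\Bigl(\sup_{\theta\in\Theta_0}q_\theta(t)\Bigr)v(t)\dd\nu(t),
\]
where the limit exists $\nu$-a.e.
\end{theorem}

\begin{remark}
If the likelihood is continuous in the parameter, we can take any countable dense $\Theta_0$ and let $\tau_n(t)$ be its first point within distance $1/n$ of $t$. It follows that \eqref{eq:target} also holds for PDFs $q_\theta(t)$ that are continuous in $\theta$ instead of in $t$. One-sided continuity can be used as well. For $N$ observations from the uniform distribution on $(0,\theta]$, the PDF of the MLE jumps at $t=\theta$, and $g$ does not exist for the ball scheme. The choice $\tau_n(t)=\lceil nt\rceil/n$ still gives $\Comp_v=\int_0^\infty(N/t)v(t)\dd t$.
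\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:versions}]
Since $\Theta_0$ is countable, \eqref{eq:envelope} shows that for a.e.\ $t$ we have $q_\theta(t)=c_\theta(t)\le s(t)$ for all $\theta\in\Theta_0$. For a.e.\ $t$, we also have $p_{\tau_n(t)}\to\hat p$ $\lambda_t$-a.e., so Fatou's lemma gives $\liminf_nc_{\tau_n(t)}(t)\ge s(t)$. Hence both the limit and the supremum equal $s(t)$ a.e. The countably many $p_\theta$ with $\theta\in\Theta_0$ vanish a.e.\ on $T^{-1}(\Sigma)$, and therefore so does $\hat p$. The claim follows from \eqref{eq:fiber}.
\end{proof}

\section{Conclusion}
If the likelihood is lower semicontinuous in one variable, the distributions of any measurable MLE determine the MC through \eqref{eq:main}, and a continuous PDF may be used regardless of how it was derived. Without semicontinuity, the calculation can underestimate the MC, by exactly the factor in \eqref{eq:error}. Without maximality, it can overestimate the MC, and truncation repairs it for likelihoods continuous in one variable. These results leave the distribution of the estimator to be found by whatever method suits the model.

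\appendices
\section{Proof of Lemma~\ref{lem:lower}}
\emph{Step 1: a countable family of minorants.} Fix countable bases of open sets for $\Theta$ and $\X$. For a basic set $U\subset\Theta$ and a rational $a>0$, put
\[
B_{U,a}=\{x\in\X: f_\theta(x)>a\text{ for all }\theta\in U\}.
\]
Its complement in $\X$ is the projection of the Borel set $\{(\theta,x)\in U\times\X:f_\theta(x)\le a\}$. Such a projection is analytic, and analytic sets are measurable for the completion of every $\sigma$-finite Borel measure \cite[Theorem 21.10]{Kechris}. We can thus choose a Borel set $B'_{U,a}\subset B_{U,a}$ whose difference from $B_{U,a}$ is $\lambda$-null. Let $X_0$ be a $\lambda$-null Borel set containing all these differences and the exceptional set of condition (L).

Let $\G$ be the countable family of finite maxima of the functions $0$, $a1_{B'_{U,a}}$, and $a1_V$, where $V\subset\X$ is basic and $a>0$ is rational. Put
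\[
\G_\theta=\{h\in\G:h\le f_\theta\text{ everywhere on }\X\}.
\]
This family contains $0$ and is closed under finite maxima. We claim that
\begin{equation}\label{eq:minorant}
f_{T(x)}(x)=\sup_{h\in\G_{T(x)}}h(x)\quad\text{for all }x\notin X_0 .
\end{equation}
The inequality ``$\ge$'' holds by definition. For the converse, put $\theta=T(x)$ and take a rational $a$ with $0<a<f_\theta(x)$. Under the first alternative of (L), there is a basic $U\ni\theta$ with $x\in B_{U,a}$. Then $x\in B'_{U,a}$, and $a1_{B'_{U,a}}\in\G_\theta$ because $\theta\in U$. Under the second alternative, there is a basic $V\ni x$ on which $f_\theta>a$, so $a1_V\in\G_\theta$. In both cases the supremum is at least $a$, which proves \eqref{eq:minorant}.

\emph{Step 2: proof of part 1).} By \eqref{eq:disint}, Lemma~\ref{lem:ap}, and the countability of $\G$, $\nu$-a.e.\ $\theta$ has two properties: $\lambda_\theta(X_0)=0$, and $t\mapsto\lambda_t(1_Yh)$ is approximately continuous at $\theta$ for every $h\in\G$. Fix such a $\theta$. For every $h\in\G_\theta$,
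\begin{equation}\label{eq:eachh}
\apliminf_{t\to\theta}\lambda_t(1_Yf_\theta)\ge\aplim_{t\to\theta}\lambda_t(1_Yh)=\lambda_\theta(1_Yh).
\end{equation}
Enumerate $\G_\theta$ and let $h_j\in\G_\theta$ be the maximum of its first $j$ members. Since $\lambda_\theta$ is carried by $T^{-1}(\{\theta\})\setminus X_0$, \eqref{eq:minorant} shows that $h_j\uparrow f_\theta$ $\lambda_\theta$-a.e. Taking $h=h_j$ in \eqref{eq:eachh} and using monotone convergence proves part 1).

\emph{Step 3: proof of part 2).} The family $\bigcup_\theta\G_\theta$ is contained in $\G$, so it is countable. Each of its members is bounded by some $f_\theta$ and hence vanishes a.e.\ on $Y$. Their supremum therefore vanishes a.e.\ on $Y$. By \eqref{eq:minorant}, so does $x\mapsto f_{T(x)}(x)$. \qed

\end{document}
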